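# A Sharp Finite Minimax Theorem for Set-Valued Mappings and Painlevé–Kuratowski Convergence for Convex Strong Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** A generalized strong vector quasi-equilibrium problem asks that every $y$ admit some $t$ for which a set $F(t,y)\subset\mathbb R^m$ lies in a closed convex cone. We determine how many values of $t$, fixed before $y$ is known, are needed to meet this requirement within $\varepsilon$. Let $m\ge3$, and let $F$ be continuous and cone-concave-convex on compact convex sets of any dimension, with compact values in the unit ball. The logarithm of the worst-case number has exact order $\varepsilon^{-(m-2)/2}$ for $m\ge4$, and $\varepsilon^{-1/2}\log\log(1/\varepsilon)$ for $m=3$. The upper bound is uniform over all cones, and the Lorentz cone attains it. For convex problems with domination structure, we deduce a necessary and sufficient condition, on the numbers of selections and the tolerances alone, for every problem to admit relaxed finite discretizations whose solution sets converge in the Painlevé–Kuratowski sense.

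**Keywords :** strong vector quasi-equilibrium problem; domination structure; minimax theorem; gap function; Painlevé–Kuratowski convergence

**Mathematics Subject Classification :** 49J35; 49J53; 52A27; 90C33

## 1 Introduction

The generalized strong vector quasi-equilibrium problem with domination structure, studied in [1, 8], is

$$\text{(GSVQEP)}\qquad \text{find }x\in K(x)\text{ such that }\ \forall y\in K(x)\ \ \exists t\in T(x):\ f(t,x,y)\subset P(x).$$

A central stability question is when the solution sets of approximating problems converge to its solution set. The lower part of the convergence is the difficult one. In [6], Fang, Li and Teo treated it for weak vector variational inequalities by means of gap functions. In [1], Bantaojai and Wangkeeree took this approach to (GSVQEP), under a hypothesis $(H_g)$ that involves the solution sets of the approximating problems.

The gap function of [1] has the form $\min_t\max_y$, so it tests whether one $t$ serves every $y$. In the problem itself, $t$ may depend on $y$. For scalar concave-convex data the minimax theorem makes the two requirements equivalent. For vector data they differ (Example 2.4). This raises the question of what replaces the minimax theorem: how many values of $t$ must be kept in order to recover the solutions?

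Two other lines of work concern the same pair of quantifiers. In [3], Blackwell replaced the vector minimax theorem by a theorem on repeated play. In [14], Mannor, Perchet and Stoltz extended this theory to set-valued payoffs. Their strategies react to the opponent's earlier moves. Lists fixed in advance were introduced in robust optimization by Bertsimas and Caramanis [2], whose convergence result was corrected in [12]. Kurtz [13] bounded the length of such lists in terms of the dimension of the uncertainty $y$. Rezaei, Wei and Han [18] obtained, under an $\alpha$-Hölder condition, the error $O(N^{-\alpha/n})$ for $N$ policies and $n$-dimensional uncertainty. These bounds deteriorate with the dimension. In (GSVQEP), both $t$ and $y$ may be infinite-dimensional, and inclusion in a curved cone imposes infinitely many scalar inequalities.

We answer the question for continuous concave-convex data with values in the unit ball of $\mathbb R^m$, $m\ge3$. For small $\varepsilon>0$, put

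$$H_m(\varepsilon)=\begin{cases}\varepsilon^{-1/2}\log\log(1/\varepsilon),&m=3,\\ \varepsilon^{-(m-2)/2},&m\ge4.\end{cases}$$

A list of $\exp(C_mH_m(\varepsilon))$ points gives accuracy $\varepsilon$ for every closed convex cone. The bound does not depend on the dimensions of $t$ and $y$, or on a modulus of continuity. For the Lorentz cone it is optimal up to the constant $C_m$. The exponent $(m-2)/2$ is familiar from polyhedral approximation [4], where it counts the inequalities needed to approximate a cone. Our theorem says that a list needs only a bounded factor per inequality when $m\ge4$, and that this is false when $m=3$.

We then replace $T$ by $N_n$ continuous selections and relax the inclusion by $\varepsilon_n\to0$. Every convex problem has a convergent approximation of this kind if and only if $\log N_n/H_m(\varepsilon_n)\to\infty$. This criterion concerns the existence of suitable selections and makes no reference to solution sets.

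Section 2 contains definitions and tools. Section 3 proves the finite minimax theorem, and Section 4 applies it to gap functions and solution sets.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. Inequalities between vectors, or between a vector and a number, are coordinatewise. The dual of a closed convex cone $P\subset\mathbb R^m$ is $P^*=\{\lambda:\langle\lambda,\zeta\rangle\ge0\ \forall\zeta\in P\}$. The Lorentz cone is $\mathbb L^m=\{(s,z)\in\mathbb R\times\mathbb R^{m-1}:s\ge|z|\}$. For a nonempty compact $F\subset\mathbb R^m$, put

$$\sigma_F(\lambda)=\min_{\zeta\in F}\langle\lambda,\zeta\rangle,\qquad \operatorname{exc}(F,P)=\max_{\zeta\in F}\operatorname{dist}(\zeta,P).$$

Continuity of compact-valued mappings refers to the Hausdorff metric.

**Definition 2.1.** A mapping $F$ from a product of convex sets $T_0\times K_0$ to the nonempty compact subsets of $\mathbb R^m$ is *$P$-concave-convex* if, for each $\lambda\in P^*$, the function $\sigma_{F(t,y)}(\lambda)$ is concave in $t$ and convex in $y$.

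This follows from the usual inclusions, for $\theta\in[0,1]$,

$$F(\theta t+(1-\theta)t',y)\subset\theta F(t,y)+(1-\theta)F(t',y)+P,$$
$$\theta F(t,y)+(1-\theta)F(t,y')\subset F(t,\theta y+(1-\theta)y')+P.$$

**Definition 2.2.** A *$P$-game* $G=(T_0,K_0,F)$ consists of nonempty compact convex subsets $T_0,K_0$ of Hausdorff topological vector spaces and a continuous $P$-concave-convex mapping $F$, with values in the unit ball, such that

$$\forall y\in K_0\ \ \exists t\in T_0:\quad F(t,y)\subset P.$$

We denote by $N(G,\varepsilon)$ the least cardinality of a set $T'\subset T_0$ such that

$$\forall y\in K_0\ \ \exists t\in T':\quad \operatorname{exc}(F(t,y),P)\le\varepsilon.$$

**Definition 2.3.** We call (GSVQEP) a *convex problem in $\mathbb R^m$* if:

(i) $A$ and $E$ are nonempty compact convex subsets of Banach spaces, and $K:A\to2^A$, $T:A\to2^E$ are continuous with nonempty compact convex values;

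(ii) $P:A\to2^{\mathbb R^m}$ has closed graph, each $P(x)\ne\mathbb R^m$ is a closed convex cone, and a continuous mapping $e$ with $e(x)\in\operatorname{int}P(x)$ is given;

(iii) $f$ is continuous on $E\times A\times A$ with nonempty compact values in $\mathbb R^m$, and $f(\cdot,x,\cdot)$ is $P(x)$-concave-convex on $T(x)\times K(x)$ for each $x$.

The solution set is denoted by $S(T,K,f)$. For sets $S_n$, the set $\liminf S_n$ consists of the limits of sequences with $x_n\in S_n$ for all large $n$, and $\limsup S_n$ consists of the corresponding limits along subsequences. We write $S_n\xrightarrow{P.K.}S$ if both equal $S$. Mappings $T_n$ *converge continuously* to $T$ if $T_n(x_n)\xrightarrow{P.K.}T(x)$ whenever $x_n\to x$.

The nonlinear scalarization used in [1] can be written as

$$\varphi(t,x,y)=\min\{s\in\mathbb R:f(t,x,y)+se(x)\subset P(x)\}.$$

Define

$$\gamma(x)=\max_{y\in K(x)}\min_{t\in T(x)}\varphi(t,x,y),\qquad
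\gamma_N(x)=\min_{t_1,\dots,t_N\in T(x)}\ \max_{y\in K(x)}\ \min_{i\le N}\varphi(t_i,x,y).$$

A point $x\in K(x)$ is a solution exactly when $\gamma(x)\le0$. The gap function of [1] is $-\gamma_1$.

**Example 2.4.** Let $A=E=K(x)=T(x)=[0,1]$, $P(x)=\mathbb R^2_+$ and $f(t,x,y)=\{(y-x)(t,t-1)\}$. The inclusion holds for $y>x$ exactly when $t=1$, and for $y<x$ exactly when $t=0$. Thus every $x$ is a solution, although $\gamma_1(x)>0$ for $0<x<1$.

We use the following known results.

**Lemma 2.5.**

(i) ([20]) *A continuous real concave-convex function on a product of nonempty compact convex sets satisfies $\max_t\min_y=\min_y\max_t$.*

(ii) ([10]) *If $V\subset\mathbb R^r$ is nonempty, compact and convex and $\Psi:V\to\mathbb R^r$ is continuous, some $v\in V$ satisfies $\langle v'-v,\Psi(v)\rangle\ge0$ for all $v'\in V$.*

(iii) ([11], [15, Chapter 10]) *Let $\nu$ be a Borel probability measure on a cube, $\mathcal H$ a $d$-dimensional space of continuous functions on it, and $0<\alpha\le1$. There are at most $C_d\,\alpha^{-1}\log(2/\alpha)$ points of the cube that together meet every set $\{\psi>0\}$, $\psi\in\mathcal H$, of measure at least $\alpha$.*

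(iv) (Aleksandrov; see [9]) *For convex $w:\mathbb R^k\to\mathbb R$, the formula $\mathrm{MA}_w(\Omega)=\operatorname{vol}\partial w(\Omega)$ defines a Borel measure, unchanged when an affine function is added to $w$. If $\Omega=\{w<0\}$ is nonempty and bounded, then $\operatorname{vol}(\Omega)\,\mathrm{MA}_w(\Omega)\ge c_k|\min w|^k$.*

(v) ([16]) *The mapping $T$ of Definition 2.3 has a continuous selection through any prescribed points of $T(x)$ at finitely many distinct $x$. It also has a sequence of continuous selections whose values are dense in every $T(x)$.*

We also use John's ellipsoid theorem and standard facts on support functions [19].

## 3 Main Results

**Theorem 3.1.** *For every $m\ge3$ there are $c_m,C_m,\bar\varepsilon_m>0$ with the following properties.*

(i) *For every closed convex cone $P\subset\mathbb R^m$, every $P$-game $G$ and every $0<\varepsilon\le\bar\varepsilon_m$,*
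$$\log N(G,\varepsilon)\le C_mH_m(\varepsilon).$$

(ii) *There is an $\mathbb L^m$-game $G$, with $T_0,K_0\subset\ell^2$, such that for every $0<\varepsilon\le\bar\varepsilon_m$,*
$$\log N(G,\varepsilon)\ge c_mH_m(\varepsilon).$$

Part (i) needs two lemmas. The first treats $r$ scalar inequalities, with constants independent of $r$. It starts from optimal strategies of scalarized games, as in [3], and combines them by a fixed point argument (compare [7]). The main step is to show that the successful combinations occupy a large volume. For this we use a Kac–Rice type estimate.

**Lemma 3.2.** *Let $\mathcal U\subset[-1,1]^r$ and $0<\eta\le1$. Let $D$ be an invertible $r\times r$ matrix with operator norm at most $1$ and*

$$\mathbb E\sup_{u\in\mathcal U}|\langle g,Du\rangle|\le\eta r.\tag{3.1}$$

*Let $T_0,K_0$ be as in Definition 2.2. Let $u:T_0\times K_0\to\mathcal U$ be continuous with concave-convex coordinates, and suppose that every $y$ admits $t$ with $u(t,y)\ge0$. Then there is a set $T'\subset T_0$ of at most*

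$$C^r|\det D|^{-4}\log(3/\eta)$$

*points such that every $y$ admits $t\in T'$ with $u(t,y)\ge-23\eta$. Here $C$ is an absolute constant.*

*Proof.* **Step 1: a family of strategies.** Put $\delta=|\det D|$, $\xi=D^{\mathsf T}g/r$ and

$$\|w\|_*=\eta^{-1}\sup_{u\in\mathcal U}|\langle w,u\rangle|+\|w\|_1.$$

Then $\mathbb E\|\xi\|_*\le2$, so $\xi$ belongs to $B_*=\{\|w\|_*\le4\}$ with probability at least $1/2$.

All singular values of $D^{-1}$ are at least $1$, so the product of any subfamily of them is at most $1/\delta$. By eigenvalue interlacing, for every $J\subset\{1,\dots,r\}$,

$$\text{the density of }\xi_J\text{ is at most }r^{|J|}/\delta.\tag{3.2}$$

In particular, $\operatorname{vol}B_*\ge\delta r^{-r}/2$.

Let $\Delta$ be the probability simplex in $\mathbb R^r$, and let $\Sigma\subset\Delta$ be a maximal set with mutual $\|\cdot\|_*$-distances greater than $8$. The sets $s+B_*$, $s\in\Sigma$, are disjoint and lie in $W=\{\|w\|_1\le5\}$. Since $\operatorname{vol}W=10^r/r!\le C^rr^{-r}$, we get $|\Sigma|\le C^r/\delta$.

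By Lemma 2.5(i), each $s\in\Sigma$ has a point $t_s$ with $\langle s,u(t_s,y)\rangle\ge0$ for all $y$. Let $q:\mathbb R^r\to\Sigma$ be a Borel nearest-point map for $\|\cdot\|_*$. Define the finite convex combinations

$$t(w)=\mathbb E\,t_{q(w+\xi)},\qquad U_y(w)=\mathbb E\,u(t_{q(w+\xi)},y).$$

Concavity gives $u(t(w),y)\ge U_y(w)$. For $\mu\in\Delta$ we have $\|q(w)-\mu\|_*\le2\|w-\mu\|_*+8$. Consequently,

$$\langle\mu,U_y(\mu+b)\rangle\ge-\eta\,\mathbb E\,(2\|b+\xi\|_*+8)\ge-20\eta\qquad(\mu\in\Delta,\ b\in B_*).\tag{3.3}$$

**Step 2: minors of the derivative.** The map $U_y$ is smooth. Differentiating the Gaussian density gives

$$U_y'(w)=rD^{-1}MD^{-\mathsf T},\qquad M=\mathbb E\big[Du(t_{q(w+\xi)},y)\,g^{\mathsf T}\big].$$

For an orthogonal matrix $O$, the vector $Og$ is standard Gaussian. Hence (3.1) gives $\operatorname{tr}(O^{\mathsf T}M)\le\eta r$. The singular values of $M$ therefore have sum at most $\eta r$, and the product of the $j$ largest is at most $(\eta r/j)^j\le3^r\eta^j$. Taking $j$-th exterior powers, we conclude that

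$$\text{every }j\times j\text{ minor of }U_y'(w)\text{ has modulus at most }3^r\delta^{-2}(r\eta)^j.\tag{3.4}$$

**Step 3: the successful parameters have large volume.** Put

$$W_y=\{w\in W:U_y(w)\ge-22\eta\}.$$

Given $b\in B_*$ and $a\in[21\eta,22\eta]^r$, apply Lemma 2.5(ii) to $\Psi(v)=U_y(v+b)+a$ on $\{v\ge0:\|v\|_1\le1\}$. The solution satisfies $\langle v,\Psi(v)\rangle\le0$, so (3.3) excludes $\|v\|_1=1$. It follows that $\Psi(v)\ge0$, with equality on $J=\{j:v_j>0\}$. Thus $w=v+b$ belongs to $W_y$ and

$$\Phi_J(w):=\big(-U_y(w)_J,\ w_{J^c}\big)=(a_J,b_{J^c}).$$

Now let $a$ be uniform on its cube, and let $b$ be independent of $a$ with the law of $\xi$. By (3.2), (3.4) and the area formula,

$$\frac12\le\sum_J\mathbb P\big((a_J,b_{J^c})\in\Phi_J(W_y)\big)
\le\sum_J\frac{r^{r-|J|}}{\eta^{|J|}\delta}\cdot\frac{3^r(r\eta)^{|J|}}{\delta^2}\operatorname{vol}W_y
=\frac{6^rr^r}{\delta^3}\operatorname{vol}W_y.$$

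Hence $\operatorname{vol}W_y/\operatorname{vol}W\ge\alpha:=C^{-r}\delta^3$ for every $y$.

**Step 4: one list for all $y$.** The arrays $(u(t_s,y))_{s\in\Sigma}$ lie in $[-1,1]^{r|\Sigma|}$. Choose $K'\subset K_0$, with $|K'|\le(3/\eta)^{r|\Sigma|}$, such that every array is within $\eta$ in each entry of the array of some $y'\in K'$. Then $U_y\ge U_{y'}-\eta$.

If $N>\alpha^{-1}\log|K'|$, then $N$ independent uniform points $w_i\in W$ meet all the sets $W_{y'}$, $y'\in K'$, with positive probability. For such a choice, $T'=\{t(w_i)\}$ has the required property. The bounds on $\alpha$ and $|\Sigma|$ give the stated cardinality. □

In the rest of this section, $k=m-2$, and $c,C$ denote positive constants that depend only on $m$. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions $\psi:\mathbb R^k\to\mathbb R$ with $|\psi(0)|\le1$.

The next lemma supplies the inequalities and the matrix. Its first step adapts the device of Naszódi, Nazarov and Ryabogin [17] of adding a primal and a dual volume. The tree estimate in its last step is the standard counting argument for greedy lattice animals [5].

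**Lemma 3.3.** *Let $\beta\in\mathcal C$, let $L\ge3$ be an integer, and put $h=2^{-L}$. Put $\kappa=L$ if $k=1$, and $\kappa=1$ if $k\ge2$. There are a set $Z\subset[0,1]^k$ with $h^{-k}\le|Z|\le Ch^{-k}$ and an invertible matrix $D$ on $\mathbb R^Z$, of norm at most $1$, such that:*

(a) *for every $z_0\in[\frac14,\frac34]^k$ and $p\in\partial\beta(z_0)$, some $z\in Z$ satisfies*
$$\beta(z)-\beta(z_0)-\langle p,z-z_0\rangle\le h^2;$$

(b) $\log(1/|\det D|)\le Ch^{-k}(1+\log\kappa)$;

(c) $\mathbb E\sup_{\psi\in\mathcal C}|\langle g,D(\psi|_Z)\rangle|\le Ch^{2-k}$.

*Proof.* A *cube of level $l$* is a closed dyadic subcube of $[0,1]^k$ of side $2^{-l}$, where $0\le l\le L$.

**Step 1: the nodes.** Let $\mathrm{MA}$ be the measure of Lemma 2.5(iv) for $\beta+|\cdot|^2$. Then $\mathrm{MA}([0,1]^k)\le C$. For each cube $Q$ of level $L$ meeting $[\frac14,\frac34]^k$, let $Q^*\subset[0,1]^k$ be its concentric triple, and put $V_Q=1+h^{-k}\mathrm{MA}(Q^*)$. Bounded overlap gives $\sum V_Q\le Ch^{-k}$.

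For $z_0\in Q$ and $p\in\partial\beta(z_0)$, the set

$$\Omega=\{z:\beta(z)-\beta(z_0)-\langle p,z-z_0\rangle+|z-z_0|^2<h^2\}$$

lies in $Q^*$ and satisfies $\operatorname{vol}(\Omega)\mathrm{MA}(\Omega)\ge ch^{2k}$. The measure $h^{-k}(\operatorname{vol}+\mathrm{MA}/V_Q)$ has mass at most $3^k+1$ on $Q^*$. By the arithmetic-geometric mean inequality, it gives $\Omega$ mass at least $cV_Q^{-1/2}$. By Lemma 2.5(iii), at most $CV_Q^{3/4}$ points of $Q^*$ meet all these sets $\Omega$.

Let $Z$ consist of all these points together with the grid $h\mathbb Z^k\cap[0,1]^k$. Then (a) and the bounds on $|Z|$ hold.

Attach each grid point that first appears as a vertex at level $l+1$ to one cube of level $l$ containing it. Attach each point of $Z$ outside the grid to one cube of level $L$ containing it. Only the corners of $[0,1]^k$ remain unattached. Let $n_Q$ be the number of points attached to $Q$. Below level $L$ we have $n_Q\le3^k$. At level $L$, bounded overlap gives

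$$\sum_{Q\text{ of level }L}n_Q^{4/3}\le C\sum V_Q\le Ch^{-k}.\tag{3.5}$$

**Step 2: the matrix.** We use weighted hierarchical interpolation. Let $I_Qu$ be the multilinear interpolant of the values of $u$ at the vertices of $Q$. For $z$ attached to a cube $Q$ of level $l$, put

$$(D_0u)_z=\frac{2^{l-L}}{n_Q}\big(u(z)-I_Qu(z)\big).$$

At the corners, put $(D_0u)_z=h^2u(z)$.

The absolute row sums of $D_0$ are at most $2$, and its absolute column sums are at most $1+2^{k+1}$. Hence $\|D_0\|\le C$. When the nodes are ordered by level, $D_0$ is triangular. Using (3.5), we get

$$\log\frac1{\det D_0}\le CL+C\sum_{l<L}2^{lk}(L-l)+\sum_{Q\text{ of level }L}n_Q\log n_Q\le Ch^{-k}.$$

Thus $D=D_0/(C\kappa)$ has norm at most $1$ and satisfies (b).

**Step 3: oscillation of gradients.** By mollification, it suffices in (c) to consider smooth convex $1$-Lipschitz functions $\psi$ with $|\psi(0)|\le2$. Put $\omega_Q=\operatorname{diam}\nabla\psi(Q)$. We claim that

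$$\sum_{Q\text{ of level }l}\omega_Q\le C2^{l(k-1)}.\tag{3.6}$$

Fix $Q$, let $R=\operatorname{diam}Q$, and let $B_\rho$ denote the ball of radius $\rho$ about its centre. Subtract from $\psi$ its tangent function at the centre, obtaining $\tilde\psi\ge0$. The spherical mean $M(\rho)$ of $\tilde\psi$ is convex and nondecreasing, and $M(0)=0$. By the divergence theorem,

$$M(2R)\le2RM'(2R)\le CR^{2-k}\int_{B_{2R}}\Delta\psi.$$

The sub-mean-value inequality gives $\sup_{B_R}\tilde\psi\le2^kM(2R)$. Convexity gives $|\nabla\tilde\psi|\le2R^{-1}\sup_{B_R}\tilde\psi$ on $Q$. Therefore

$$\omega_Q\le CR^{1-k}\int_{B_{2R}}\Delta\psi.$$

At a fixed level these balls have bounded overlap and lie in one fixed ball. On that ball $\Delta\psi\ge0$ has integral at most $C$, because $|\nabla\psi|\le1$. This proves (3.6).

**Step 4: the Gaussian estimate.** The interpolation weights at $z$ are nonnegative and have barycentre $z$. Hence $|\psi(z)-I_Q\psi(z)|\le\omega_Q\operatorname{diam}Q$. Let $g_Q$ be the mean of $|g_z|$ over the points attached to $Q$, with $g_Q=0$ if there are none. Then

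$$|\langle g,D_0(\psi|_Z)\rangle|\le Ch^2\sum_{\text{corners}}|g_z|+Ch\sum_Qg_Q\omega_Q.\tag{3.7}$$

The variables $g_Q$ are independent, and $\mathbb E\exp(g_Q)\le3$ by Jensen's inequality.

The cubes form a tree with root $[0,1]^k$. Let $\Gamma$ be the largest mean of the $g_Q$ over a subtree containing the root. There are at most $2^{2^kj}$ such subtrees with $j$ vertices. So

$$\mathbb P(\Gamma>s)\le\sum_{j\ge1}\big(3\cdot2^{2^k}\exp(-s)\big)^j,$$

and therefore $\mathbb E\Gamma\le C$.

Since $\omega_Q$ increases with $Q$, each nonempty set $\{Q:\omega_Q>s\}$ is such a subtree. Integrating over $s$ and using (3.6), we obtain, simultaneously for all $\psi$,

$$\sum_Qg_Q\omega_Q\le\Gamma\sum_Q\omega_Q\le C\Gamma\sum_{l=0}^L2^{l(k-1)}\le C\Gamma\kappa h^{1-k}.$$

Together with (3.7), this proves (c). □

*Proof of Theorem 3.1(i).* We may assume that $P\ne\mathbb R^m$.

**Step 1: charts on the dual cone.** Consider the nonempty intersections $B$ of $P^*$ with the $2m$ facets of $[-1,1]^m$. Since

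$$\operatorname{dist}(\zeta,P)=\max\{-\langle\lambda,\zeta\rangle:\lambda\in P^*,\ |\lambda|\le1\},$$

every $\zeta\notin P$ satisfies

$$\min_{\lambda\in B}\langle\lambda,\zeta\rangle\le-\operatorname{dist}(\zeta,P)\quad\text{for one of these sets }B.\tag{3.8}$$

Apply John's theorem in the affine hull of $B$, and take a product with a unit ball if $\dim B<k+1$. This gives $B=\Theta(B')$, where $\Theta$ is affine and $B'\subset\mathbb R^{k+1}$ is a convex body lying between the balls of radii $1$ and $m$ about $0$. The coefficients of $\Theta$ are bounded by $C$.

For a unit vector $v$, the function $z\mapsto\min\{s:z+sv\in B'\}$ is convex and bounded by $m$ on the unit ball of $v^\perp$. It is therefore $C$-Lipschitz on the ball of radius $1/2$. A point $w\in\partial B'$ lies on its graph, over a point close to $0$, whenever $v$ is close to $-w/|w|$. Let $v$ run through a sufficiently fine net of the sphere, depending only on $m$. Restrict each function to a small cube about $0$, rescale the coordinates, and extend it convexly to $\mathbb R^k$ with the same Lipschitz constant.

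In this way we obtain at most $C$ charts

$$\lambda_i(z)=\Theta_i(z,\beta_i(z)),\qquad\beta_i\in\mathcal C,$$

where $\Theta_i$ is affine with coefficients bounded by $C$, and $\lambda_i([0,1]^k)\subset P^*\cap[-1,1]^m$. The graphs over $[\frac14,\frac34]^k$ cover the boundaries of all the bodies $B'$, and each body lies above its graphs.

**Step 2: finitely many inequalities.** Apply Lemma 3.3 to each $\beta_i$, obtaining $Z_i$ and $D_i$. We claim that, for $|\zeta|\le1$ and $a\ge0$,

$$\langle\lambda_i(z),\zeta\rangle\ge-a\quad\text{for all }i\text{ and }z\in Z_i
\quad\Longrightarrow\quad\operatorname{dist}(\zeta,P)\le a+Ch^2.\tag{3.9}$$

Let $\zeta\notin P$ and choose $B$ by (3.8). The affine function $\langle\Theta(\cdot),\zeta\rangle$ attains its minimum over $B'$ at a boundary point. In some chart this point is $(z_0,\beta_i(z_0))$ with $z_0\in[\frac14,\frac34]^k$.

Write the function in this chart as $\langle a_0,z\rangle+b_0s+c_0$. Minimality gives $0\le b_0\le C$ and $a_0=-b_0p$ for some $p\in\partial\beta_i(z_0)$. By Lemma 3.3(a), its value at some node exceeds the minimum by at most $Ch^2$. This proves (3.9).

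**Step 3: application of Lemma 3.2.** Put $r=\sum|Z_i|$, so that $h^{-k}\le r\le Ch^{-k}$. Define

$$u(t,y)=m^{-1/2}\big(\sigma_{F(t,y)}(\lambda_i(z))\big)_{i,\ z\in Z_i}\in[-1,1]^r.$$

This map is continuous with concave-convex coordinates, and every $y$ admits $t$ with $u(t,y)\ge0$. Let $\mathcal U$ be its range.

The function $\sigma_{F(t,y)}\circ\lambda_i$ is a minimum of functions $\langle a_0,z\rangle+b_0\beta_i(z)+c_0$ whose coefficients are bounded by a constant $C_0$ depending only on $m$. Hence $C_0\beta_i-\sigma_{F(t,y)}\circ\lambda_i$ is convex, and $\sigma_{F(t,y)}\circ\lambda_i$ belongs to $C(\mathcal C-\mathcal C)$. By Lemma 3.3(c), the block diagonal matrix with blocks $D_i$ satisfies (3.1) with $\eta=Ch^2$. For small $h$ we have $\eta\le1$.

Lemma 3.2, Lemma 3.3(b) and (3.9) now give

$$\log N(G,Ch^2)\le Ch^{-k}(1+\log\kappa).$$

Choosing the least $L$ with $Ch^2\le\varepsilon$ proves (i). □

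*Proof of Theorem 3.1(ii).* **Step 1: assembling a game.** Let $\mathbb S$ be the unit sphere of $\mathbb R^{k+1}$. Call $u\in C(\mathbb S)$ *admissible* if $|u|\le1$ and $1-u$ is the support function of a compact convex set. The admissible functions form a closed convex set containing $0$.

For every large $n$ we shall construct a compact metric space $X_n$, a finite set $B_n$ and a continuous map $u_n:X_n\times B_n\to C(\mathbb S)$ with admissible values. These maps will satisfy $\sup\|u_n\|_\infty\to0$ and

$$\text{every probability measure }y\text{ on }B_n\text{ admits }x\in X_n\text{ with }\int u_n(x,b)\,dy(b)=0.\tag{3.10}$$

Given these, let $X=\prod X_n$, and let $B_\infty$ be the one-point compactification of the disjoint union of the $B_n$. Put $u(x,b)=u_n(x_n,b)$ for $b\in B_n$, and $u(x,\infty)=0$. This map is continuous.

Let $T_0$ and $K_0$ be the spaces of probability measures on $X$ and $B_\infty$, with the weak topologies. They embed affinely as compact convex subsets of $\ell^2$, by integration against suitably scaled dense sequences of continuous functions. Let $C(t,y)$ be the convex set with support function $1-\iint u\,dt\,dy$, and put

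$$F(t,y)=\tfrac13\big(\{1\}\times(-C(t,y))\big).$$

Then $F$ is continuous, its values lie in the unit ball, and $\sigma_{F(t,y)}(\lambda)$ is affine in each of $t$ and $y$. Applying (3.10) to the conditional measures of $y$ on the sets $B_n$, we find $t$ for which $C(t,y)$ is the unit ball. For this $t$, $F(t,y)\subset\mathbb L^m$. So $G=(T_0,K_0,F)$ is an $\mathbb L^m$-game.

Say that a probability measure $\nu$ on $X_n$ *serves* $b\in B_n$ if $\int u_n(x,b)\,d\nu(x)\ge-5\varepsilon$ on $\mathbb S$. For $\theta\in\mathbb S$ we have

$$3\sigma_{F(t,y)}(1,\theta)=\Big(\iint u\,dt\,dy\Big)(\theta),$$

and $3\sqrt2<5$. Taking marginals, we see that for every $n$,

$$\text{some }N(G,\varepsilon)\text{ measures on }X_n\text{ together serve all of }B_n.\tag{3.11}$$

**Step 2: the case $m\ge4$.** All functions with sufficiently small $C^2$ norm are admissible. Choose $2J$ disjoint caps of radius $1/n$ in $\mathbb S$, with $J\ge cn^k$. In these caps choose smooth bumps $\chi_j\ge0$ of height $cn^{-2}$ and sufficiently small $C^2$ norm. Put $X_n=[0,1]^J$, $B_n=\{0,1\}^J$ and

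$$u_n(x,b)=\sum_{j\le J}(x_j-b_j)(\chi_j-\chi_{J+j}).$$

The barycentre of $y$ gives (3.10).

If $\nu$ serves $b$, each coordinate of its barycentre is within $Cn^2\varepsilon$ of $b_j$. So when $\varepsilon\le cn^{-2}$, a measure serves at most one $b$. Taking the largest such $n$ in (3.11), we obtain

$$\log N(G,\varepsilon)\ge J\log2\ge c\varepsilon^{-k/2}.$$

**Step 3: the construction for $m=3$.** Put $R=n^2$, $\ell=\lfloor(\log_2n)/10\rfloor$ and $\Lambda=2^\ell$. Divide $\{1,\dots,R\}$ into $n$ consecutive blocks of length $n$. Let

$$X_n=[1,\Lambda]^R,\qquad B_n=\{1,2,4,\dots,\Lambda\}^R.$$

For $j$ in a block $I$, define

$$p_j(x,b)=\frac{x_j/b_j}{Z_I(x,b)},\qquad Z_I(x,b)=\frac1n\sum_{i\in I}\frac{x_i}{b_i}.$$

These numbers are positive and have mean $1$ in each block.

Let $v\in C^1(\mathbb R)$ be the piecewise quadratic function with $v(0)=v'(0)=0$ and

$$v''=1-p_j\ \text{ on }\Big(\frac{j-1}R,\frac jR\Big),\qquad v''=0\ \text{ outside }[0,1].$$

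Its derivative vanishes at the ends of each block. Hence $|v'|\le2/n$, $|v|\le2/n$ and $v''\le1$. Let $\bar v$ be the mean of the values $v(i/(2R))$, $1\le i\le2R$.

Parametrize $\mathbb S$ by $[-1,2\pi-1)$. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in $(-1,2)$ and $(3,5)$ respectively, with $\chi_1=1$ on $[0,1]$ and $\chi_2(4)=1$. Put

$$u_n(x,b)=c_1(\chi_1v-\chi_2\bar v).$$

For a small absolute constant $c_1>0$, we have $|u_n|\le1$ and $u_n+u_n''\le1$. A function $w$ on the circle is a support function when $w+w''\ge0$ in the sense of distributions. Thus $u_n$ is admissible. Also $\|u_n\|_\infty\le C/n$, and $u_n$ depends linearly on $(1-p_j)_j$.

We verify (3.10) by the usual fixed point argument for Sinkhorn scaling. Given $y$ and a block $I$, put

$$\Psi_j(x)=\Big(\int\frac{dy(b)}{b_jZ_I(x,b)}\Big)^{-1}\qquad(j\in I).$$

All ratios $\Psi_i/\Psi_j$ are at most $\Lambda$. So $\Psi/\min_j\Psi_j$ maps $[1,\Lambda]^I$ continuously into itself. At a fixed point, $\int p_j\,dy=x_j/\Psi_j(x)$ does not depend on $j\in I$, and therefore equals $1$. Doing this in every block proves (3.10).

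**Step 4: counting for $m=3$.** Suppose that $\nu$ serves $b$. In this step, $p_j$, $v$ and $\bar v$ denote their averages under $\nu$. Put $\varepsilon'=5\varepsilon/c_1$. Then $v\ge-\varepsilon'$ on $[0,1]$ and $\bar v\le\varepsilon'$, so the mean of the numbers $|v(i/(2R))|$ is at most $3\varepsilon'$. Moreover,

$$v\Big(\frac{j-1}R\Big)-2v\Big(\frac{2j-1}{2R}\Big)+v\Big(\frac jR\Big)=\frac{1-p_j}{4R^2}.$$

Hence $R^{-1}\sum_j|1-p_j|\le48R^2\varepsilon'$. This is at most $1/4$ when $\varepsilon\le cn^{-4}$, which we now assume. It follows that

$$\tfrac12\le p_j\le\tfrac32\quad\text{for at least }R/2\text{ indices }j.\tag{3.12}$$

We have $p_j=a_j/b_j$, where $a_j=\int x_j/Z_I(x,b)\,d\nu(x)$. We use Maurey's sampling argument to show that few vectors approximate all possible $a$.

In each block $I$, draw $s=16\Lambda^8$ indices independently and uniformly. Let $Z_I'(x)$ be the mean of $x_i/b_i$ over this sample. For every $x$, $\mathbb E|Z_I-Z_I'|\le\Lambda/\sqrt s$. So some sample satisfies $\int|Z_I-Z_I'|\,d\nu\le\Lambda/\sqrt s$. Both $Z_I$ and $Z_I'$ are at least $1/\Lambda$. Therefore $a_j'=\int x_j/Z_I'(x)\,d\nu(x)$ satisfies

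$$|a_j-a_j'|\le\Lambda^4/\sqrt s=\tfrac14.$$

For fixed $\nu$, the vector $a'$ is determined by the sampled indices and the values of $b$ at those indices. Since $s\le16n^{4/5}$, the number of possible vectors $a'$ is at most $(n(\ell+1))^{sn}\le2^R$ for large $n$.

For each index in (3.12), we have $\frac14\le a_j'/b_j\le\frac74$. Given $a'$, this leaves at most three values of $b_j$. There are at most $2^R$ choices for the set of these indices. Thus $\nu$ serves at most

$$2^R\cdot2^R\cdot3^R(\ell+1)^{R/2}$$

of the $(\ell+1)^R$ elements of $B_n$. By (3.11), for large $n$,

$$\log N(G,\varepsilon)\ge R\Big(\tfrac12\log(\ell+1)-\log12\Big)\ge cn^2\log\log n.$$

Taking the largest $n$ with $\varepsilon\le cn^{-4}$ gives $\log N(G,\varepsilon)\ge cH_3(\varepsilon)$. □

## 4 Painlevé–Kuratowski convergence of the solution sets

We first show that the functions $\gamma_N$, which begin with the gap function of [1] up to sign, converge to the function $\gamma$ that describes the solutions.

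**Proposition 4.1.** *Consider a convex problem in $\mathbb R^m$, $m\ge3$, where the values of $f$ lie in the ball of radius $M>0$ about $0$. Put*

$$\rho(x)=\operatorname{dist}(e(x),\partial P(x)),\qquad M_x=M\big(1+|e(x)|/\rho(x)\big).$$

*If $0<\varepsilon\le\bar\varepsilon_m$ and $\log N\ge C_mH_m(\varepsilon)$, then*

$$0\le\gamma_N(x)-\gamma(x)\le\frac{M_x}{\rho(x)}\,\varepsilon\qquad\text{for all }x\in A.$$

*Proof.* The first inequality is immediate. By the definition of $\rho(x)$,

$$\operatorname{dist}(\zeta,P(x))\le d\quad\Longrightarrow\quad\zeta+\frac d{\rho(x)}e(x)\in P(x).\tag{4.1}$$

Apply this to $\pm\zeta$, where $\zeta\in f(t,x,y)$, and use $-e(x)\notin P(x)$. We obtain $|\varphi(t,x,y)|\le M/\rho(x)$. Hence

$$F(t,y)=M_x^{-1}\big(f(t,x,y)+\gamma(x)e(x)\big)$$

defines a $P(x)$-game on $T(x)\times K(x)$. Theorem 3.1(i) and (4.1) give the second inequality. □

In particular, $\gamma_N(x)-\gamma(x)$ is $O((\log N)^{-2/(m-2)})$ for $m\ge4$, and $O((\log\log\log N/\log N)^2)$ for $m=3$.

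**Theorem 4.2.** *Let $m\ge3$, let $N_n$ be positive integers, and let $\varepsilon_n>0$ tend to $0$. For a convex problem, put $f_n(t,x,y)=f(t,x,y)+\varepsilon_ne(x)$. The following are equivalent.*

(i) $\log N_n/H_m(\varepsilon_n)\to\infty$.

(ii) *Every convex problem in $\mathbb R^m$ admits mappings $T_n$, each the union of $N_n$ continuous selections of $T$, such that $T_n$ converges continuously to $T$ and*
$$S(T_n,K,f_n)\xrightarrow{P.K.}S(T,K,f).$$

(iii) *Every convex problem with $P(x)\equiv\mathbb L^m$ admits mappings $T_n$, with $T_n(x)\subset T(x)$ and $|T_n(x)|\le N_n$, such that*
$$S(T,K,f)\subset\liminf_{n\to\infty}S(T_n,K,f_n).$$

*Proof.* Write $S=S(T,K,f)$ and $S_n=S(T_n,K,f_n)$.

(i)$\Rightarrow$(ii). Put $N_n'=\lceil N_n/2\rceil$. Let $x_1,x_2,\dots$ be a finite or countable dense family of distinct points of $S$, empty if $S$ is empty. By Lemma 2.5(v), there are $N_n'$ continuous selections of $T$ whose values at $x_j$ attain the minimum defining $\gamma_{N_n'}(x_j)$, for every $j\le n$. Add the first $N_n-N_n'$ members of a fixed sequence of selections with dense values. This defines $T_n$.

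Since $T_n(x)\subset T(x)$, $T$ has closed graph and $N_n-N_n'\to\infty$, the mappings $T_n$ converge continuously to $T$.

For each fixed $a>0$ we have $H_m(a\varepsilon)=O(H_m(\varepsilon))$ as $\varepsilon\to0$. So (i) and Proposition 4.1 give, for fixed $j$ and all large $n$,

$$\gamma_{N_n'}(x_j)\le\gamma(x_j)+\varepsilon_n\le\varepsilon_n.$$

Hence $x_j\in S_n$ for all large $n$. The inner limit is closed, so $S\subset\liminf S_n$.

For the upper part, let $x_n'\in S_n$ converge to $x$ along a subsequence. Then $x\in K(x)$. Given $y\in K(x)$, choose $y_n\in K(x_n')$ with $y_n\to y$. Next choose $t_n\in T_n(x_n')$ with

$$f(t_n,x_n',y_n)+\varepsilon_ne(x_n')\subset P(x_n').$$

Along a further subsequence, $t_n\to t\in T(x)$. The continuity of $f$ and $e$ and the closed graph of $P$ give $f(t,x,y)\subset P(x)$. Thus $x\in S$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $\log N_n\le bH_m(\varepsilon_n)$ for some $b>0$ and infinitely many $n$. Choose $M\ge2$ with $c_m(M/2)^{(m-2)/2}>b$. Let $G=(T_0,K_0,F)$ be the game of Theorem 3.1(ii), and let $y_\infty\in K_0$ be the point mass at $\infty$. Put

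$$A=K_0\times[0,1],\qquad E=T(x)=T_0,\qquad P(x)=\mathbb L^m,\qquad e(x)=(1,0,\dots,0).$$

For $x=(a,s)$, define

$$K(x)=K_0\times\big\{\min(1,\ s+\|a-y_\infty\|)\big\},\qquad f\big(t,x,(y,s')\big)=M(1-s)F(t,y).$$

This is a convex problem. The fixed points of $K$ form the set

$$\big(\{y_\infty\}\times[0,1]\big)\cup\big(K_0\times\{1\}\big),$$

and all of them are solutions.

Let $T_n(x)\subset T_0$ be any sets of at most $N_n$ points. If $n$ is large and $(y_\infty,s)\in S_n$ for some $s\le1/2$, then $N_n\ge N(G,2\varepsilon_n/M)$. Therefore

$$\log N_n\ge c_mH_m(2\varepsilon_n/M)\ge c_m(M/2)^{(m-2)/2}H_m(\varepsilon_n)>bH_m(\varepsilon_n).$$

So for infinitely many $n$, every point of $S_n$ has $s>1/2$. The solution $(y_\infty,0)$ does not belong to $\liminf S_n$, and (iii) fails. □

**Remark 4.3.** In the last example, $S_n\supset K_0\times\{1\}$ whenever $T_n$ has nonempty values. At every fixed point $x$ of $K$, the set $f(t,x,x)$ lies in $P(x)$ and meets its boundary. Condition (i) therefore remains necessary under the solvability and diagonal assumptions made in [1].
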